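# The Sharp Vanishing Radius in Gaussian Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel ridge regression (KRR) predicts values near zero far from its training inputs, and Kernel Value Regression relies on this to limit overestimation in offline reinforcement learning (RL). We determine how far from the data a query must be for the Gaussian kernel. Consider $N$ inputs in $\mathbb R^d$, labels in $[-1,1]$, and a ridge $\lambda$ bounded away from zero, with $n=N/\lambda\to\infty$ and $d/\log n$ convergent. We find the exact exponent of the worst-case prediction at a query whose kernel similarity to every input is at most $n^{-\alpha}$. The exponent is given by an obstacle problem for subharmonic functions, and labels in $\{0,1\}$ attain it.

The existing guarantee gives vanishing beyond $\sqrt{2\log n}$ bandwidths. For $d=o(\log n)$ we solve the obstacle problem in closed form and show that the true radius is $0.8917\ldots$ times this value. The existing radius is asymptotically optimal exactly when $\lim d/\log n\ge 1.210\ldots$. The results also hold for early-stopped gradient descent whose effective ridge is bounded away from zero.

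## 1 Introduction

An offline critic is evaluated at state–action pairs that its dataset does not cover, and errors at those pairs return to it through Bellman backups. Lee et al. [1] address this with a kernel critic whose predictions decay away from the data. For labels in $[-1,1]$, their Lemma 1 gives

$$|\hat f(x)|\le \min\{\tfrac12\sqrt n,\ n\,m_k(x)\},\qquad n=N/\lambda,\qquad m_k(x)=\max_i|k(x,x_i)|. \tag{1}$$

Their bounds for random features and neural encoders are derived from that lemma. It certifies vanishing once $m_k(x)\ll 1/n$, which for the Gaussian kernel happens at about $\sqrt{2\log n}$ bandwidths.

We ask: *how far from the data can bounded labels actually produce a large prediction?* The second term of (1) treats the inputs as if they did not interact. In low dimension, inputs near the query must also be near one another. They then partly screen each other, but they also reveal high-order derivatives of the fit, which extrapolate a long way. We compute the net effect.

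The following results concern the exact Gaussian kernel and worst-case inputs, as $n\to\infty$ with $\lambda$ bounded away from zero.

- **Exact exponent.** If $d/\log n\to\delta<\infty$, the largest prediction at similarity at most $n^{-\alpha}$ is $n^{E_\delta(\alpha)+o(1)}$, where $E_\delta$ is the value of a planar obstacle problem.
- **Closed form in low dimension.** If $d=o(\log n)$, predictions can be as large as $n^{1/2-o(1)}$ up to $\alpha=1/\pi^2$. They vanish for all datasets when $\alpha>0.7953\ldots$, and can be polynomially large below that value.
- **Critical dimension.** The threshold $\alpha=1$ given by (1) can be lowered if and only if $\delta<1.210\ldots$.

We know of no earlier sharp determination of this threshold. Appendix A discusses related work, and Appendix B contains the proofs.

## 2 Preliminaries

**Kernel regression.** After rescaling, let $k(x,x')=\exp(-\|x-x'\|^2/2)$ on $\mathbb R^d$, with reproducing kernel Hilbert space $\mathcal H$ and $k_x=k(x,\cdot)$. A design $X=(x_1,\dots,x_N)$ may contain repeated points. Write $K$ for its kernel matrix and $\mathbf k(x)=(k(x,x_i))_i$. We study the predictors

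$$\hat f(x)=\mathbf k(x)^\top K^{\dagger}\varphi(K)\,y,\qquad \frac{\sigma}{\sigma+\lambda}\le\varphi(\sigma)\le\min\Big\{1,\frac\sigma\lambda\Big\}\quad(0\le\sigma\le N). \tag{2}$$

The lower choice of $\varphi$ is KRR, the minimizer of $\sum_i(f(x_i)-y_i)^2+\lambda\|f\|_{\mathcal H}^2$.

Gradient descent in $\mathcal H$ on the unpenalized loss, started at zero and run for $t$ steps of size $\beta\le1/(2N)$, has $\varphi(\sigma)=1-(1-2\beta\sigma)^t$. It satisfies (2) with effective ridge $\lambda=1/(2\beta t)$.

**Worst-case extrapolation.** Fix $\alpha>0$. Taking suprema over designs and queries with $m_k(x)\le n^{-\alpha}$, define

$$\Omega(\alpha)=\sup_{X,x}\ \max_{y\in[-1,1]^N}|\hat f(x)|,\qquad \Omega^+(\alpha)=\sup_{X,x}\ \max_{y\in\{0,1\}^N}\hat f(x).$$

The constraint says that every input is at least $\sqrt{2\alpha\log n}$ from $x$. The quantity $\Omega^+\le\Omega$ measures overestimation from nonnegative labels.

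**Asymptotic regime.** We consider sequences of $(N,\lambda,d,\varphi)$ satisfying (2) and, for some fixed $\lambda_0>0$,

$$n=N/\lambda\to\infty,\qquad \lambda\ge\lambda_0,\qquad d/\log n\to\delta\in[0,\infty). \tag{3}$$

Only our lower bounds use $\lambda\ge\lambda_0$.

## 3 The Vanishing Radius

We first reduce the worst case over datasets to an approximation problem. We then identify its exponent, evaluate it, and draw a consequence for Bellman backups.

### 3.1 Theoretical Analysis

Place the query at the origin and let $\mathcal X=\{x:k_0(x)\le n^{-\alpha}\}$. Define

$$V_X=\mathbf k(0)^\top(K+\lambda I)^{-1}\mathbf k(0),\qquad V(b)=\inf_{f\in\mathcal H}\Big\{\|f\|_{\mathcal H}^2+b\sup_{\mathcal X}(k_0-f)^2\Big\}.$$

Let $V^+(b)\ge V(b)$ be the same infimum with the added constraint $f\le k_0$ on $\mathcal X$.

**Lemma 1.** *Let $\hat f$ satisfy (2), and let $X$ range over $\mathcal X^N$.*

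1. *We have $V_X\le V(n)$, and $|\hat f(0)|\le\sqrt{2nV_X}$ for all $y\in[-1,1]^N$.*
2. *For each $X$, some $y\in\{0,1\}^N$ gives $\hat f(0)\ge0$ and $\hat f(0)^2\ge b\,(V_X-V^+(b))$ for all $b>0$.*
3. *We have $\sup_XV_X\ge\frac{\lambda}{1+\lambda}V(n)$.*

The problem is therefore to approximate the tail of one Gaussian by a function of small norm. The approximant can be taken radial, which leaves one complex variable. Put

$$q_\delta(r)=\sup_{0\le\rho<1}\Big\{\rho r+\frac\delta4\log(1-\rho^2)\Big\}.$$

For $0<\ell\le1$, call a subharmonic function $v$ on $\mathbb C$ **$(\alpha,\ell)$-admissible** if

$$v(s)\le q_\delta(|s|)\quad(s\in\mathbb C),\qquad v(s)\le s-\ell/2\quad(s\in[\alpha,\infty)).$$

Let $M_\delta(\alpha,\ell)$ be the supremum of $v(s)$ over admissible $v$ and $s\in[0,\alpha]$.

**Theorem 1 (Exact exponent).** *Under (2) and (3), for each fixed $\alpha>0$, both $\Omega(\alpha)$ and $\Omega^+(\alpha)$ equal $n^{E_\delta(\alpha)+o(1)}$, where*

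$$E_\delta(\alpha)=\min\Big\{\frac12,\ \ 1-\alpha,\ \ \frac12-M_\delta(\alpha,1)\Big\}.$$

*Moreover, $\sup_XV_X=n^{2E_\delta(\alpha)-1+o(1)}$. The function $E_\delta$ is continuous and nonincreasing, and it has a unique zero $\alpha_*(\delta)\in[1/2,1]$.*

The first two terms are those of (1), and the third accounts for all possible polynomial improvement. The **vanishing radius** is $\sqrt{2\alpha_*(\delta)\log n}$.

**Theorem 2 (Low dimension).** *For $\delta=0$ and every $\alpha>0$,*

$$E_0(\alpha)=\min_{p\ge0}\Big\{(1+p^2)\Big(1-\frac{\operatorname{arccot}p}{\pi}\Big)+\frac p\pi-2p\sqrt\alpha\Big\}. \tag{4}$$

*In particular, $E_0(\alpha)=1/2$ if and only if $\alpha\le1/\pi^2$. If $t_0=4.4934\ldots$ is the least positive solution of $\tan t=t$, then*

$$\sqrt{\alpha_*(0)}=\frac{1+\sqrt{1+t_0^2}}{2\pi}=0.8917\ldots,\qquad \alpha_*(0)=0.7953\ldots.$$

Every fixed dimension thus has the same profile. Table 1 compares it with (1).

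Table 1: **Exponent of $n$ in the worst-case prediction when $d=o(\log n)$, rounded.**

| $\alpha$ | $1/\pi^2$ | $1/4$ | $1/2$ | $\alpha_*(0)$ | $1$ |
|---|---|---|---|---|---|
| Bound (1) | 0.5 | 0.5 | 0.5 | 0.205 | 0 |
| Exact exponent (4) | 0.5 | 0.442 | 0.256 | 0 | −0.187 |

**Theorem 3 (Critical dimension).** *For $\delta<\infty$ and $\alpha\ge1/2$, we have $E_\delta(\alpha)=1-\alpha$ if and only if $q_\delta(\alpha)\le\alpha-1/2$. Consequently, $\alpha_*(\delta)=1$ if and only if*

$$\delta\ge\delta_*:=\max_{1/2<\rho<1}\frac{4\rho-2}{-\log(1-\rho^2)}=1.210\ldots.$$

*If the dimension condition in (3) is replaced by $d/\log n\to\infty$, then $\Omega(\alpha)$ and $\Omega^+(\alpha)$ both equal $n^{\min\{1/2,\,1-\alpha\}+o(1)}$ for every $\alpha>0$.*

A dimension logarithmic in $n$ is already enough to make the radius in (1) optimal.

### 3.2 Consequence for Bellman Backups

Consider transitions with state–action pairs $x_i$, rewards $r_i$, continuation flags $e_i\in\{0,1\}$, and successor pairs $x_i'$. Fitted Q-evaluation starts from $Q_0=0$ and obtains $Q_{t+1}$ by applying (2) to the labels $r_i+\gamma e_iQ_t(x_i')$.

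**Corollary 1.** *Assume (2) and (3), fix $\gamma\in(0,1)$, and consider datasets in which $m_k(x_i')\le n^{-\alpha}$ for every $i$. For large $n$:*

- *If $\alpha>\alpha_*(\delta)$, the iteration converges on every such dataset.*
- *If $0<\alpha<\alpha_*(\delta)$, there is such a dataset with rewards in $\{0,1\}$ on which $Q_t(x_i')\to+\infty$.*

A successor can therefore cause divergence even when its similarity to every training input is polynomially small.

### 3.3 Didactic Examples

The improvement in Theorem 2 comes from interaction among the inputs. Two KRR examples, with every label equal to $1$, show what happens when this interaction is weak.

**Orthogonal inputs.** If $d\ge N$, take orthogonal inputs of equal length, each with similarity $m$ to the origin. Their mutual similarities are $m^2$, so

$$\hat f(0)=\frac{Nm}{1+\lambda+(N-1)m^2}.$$

For fixed $\lambda$ and $Nm^2\le1$, this matches the second term of (1) up to a constant. Theorem 3 shows that the same exponent needs far fewer dimensions.

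**The sinc kernel.** The default in [1] is the product sinc kernel. At unit bandwidth, put the inputs on one axis at $\pi/2+2\pi j$ for $J\le j<J+N$, where $J\ge N$. Then $K=I$ and

$$\hat f(0)=\frac1{1+\lambda}\sum_{j=J}^{J+N-1}\frac1{\pi/2+2\pi j}\ \ge\ \frac{N\,m_k(0)}{2(1+\lambda)}.$$

For this kernel and fixed $\lambda$, the second term of (1) is sharp even when $d=1$.

## 4 Research Q&A

**Q1. Does early stopping change the vanishing radius?**

**A:** No, provided its effective ridge satisfies (3). Proposition 2 of [1] matches gradient descent to ridge regression one eigendirection at a time, with a different ridge in each. Theorem 1 shows that the single value $\lambda=1/(2\beta t)$ gives the same worst-case exponent for every $\alpha$.

**Q2. Can a prediction be large where the data carry almost no information?**

**A:** Yes. Under a Gaussian process prior with covariance $k$ and noise variance $\lambda$, the posterior variance at the query is $1-V_X$. Take $\delta=0$ and $1/\pi^2<\alpha<\alpha_*(0)$. By Theorems 1 and 2, every design leaves this variance polynomially close to its prior value. Nevertheless, for some design, binary labels make the posterior mean polynomially large.

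**Q3. Do the bounds apply after a neural encoder?**

**A:** The upper bounds apply to any fixed encoder followed by the exact Gaussian kernel, with dimension and similarity measured in the latent space. The lower bounds apply when the encoder can realize the required latent points.

## 5 Conclusion and Limitations

In regime (3), we determined the worst-case extrapolation exponent of Gaussian kernel regression. The radius guaranteed by (1) can be reduced by about 11% in low dimension, and cannot be reduced once $\delta\ge\delta_*$.

The results are asymptotic and leave subpolynomial factors undetermined. The lower bounds use adversarial designs and a ridge bounded away from zero. For $0<\delta<\delta_*$, the threshold is characterized by the obstacle problem, but we have no closed form for it. Finite random features and learned frequencies are not covered.

# Appendix

## A Related Work

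**Amplification of bounded labels.** The closest result is Lemma 1 of [1]. Its constants depend on the spectrum of $K$, and (1) is its design-independent form. Its second coefficient is $N/(\lambda+\sigma_{\min}(K))\ge N/(1+\lambda)$, so under (3) that coefficient has order $n$ for every design.

Lebesgue constants of kernel interpolation have been bounded for well-distributed inputs [6, 9], and Maran and Szepesvári [11] use them to control misspecification in KRR. Platte and Driscoll [13] analyze Gaussian interpolation through potential theory, and Karvonen and Oates [10] study the Gaussian posterior variance. Here the designs are arbitrary and their distance to the query grows with $n$. The passage from amplification to divergent value iteration goes back to Gordon [8].

**Extrapolation from noisy data.** Wiener [16] solves linear prediction from homogeneous observations on a half-line by spectral factorization. Stable extrapolation of analytic functions [2, 5] asks how accurately a function can be recovered beyond its data, and [2] uses weighted potential theory. Those works bound a recovery error. We need the small amount of variance that the data still explain far away, optimized over designs. Differentiation and integration in Appendix B.3 connect the two kinds of extremal problem.

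**Borrowed techniques.** Describing the growth of weighted holomorphic functions by a subharmonic envelope is standard [3, 15]. Approximating that envelope through the extension theorem of [12] follows Demailly [4]. The sampling step in Lemma 1 is Maurey's empirical method, and Appendix B.5 uses the classical hodograph method for free boundaries.

## B Proofs and Analysis

### B.1 Detailed Preliminaries

Write $\tau=\log n$, $q=q_\delta$, and $M=M_\delta$. We use three standard facts.

**Minimax theorem [7].** Suppose a real function is convex and lower semicontinuous in a variable ranging over a compact convex set, and affine in a second variable ranging over a convex set. Then the minimum in the first variable and the supremum in the second commute.

**Extension theorem [12].** There is an absolute constant $C$ with the following property. If $\phi$ is subharmonic on $\mathbb C$ and $\phi(s_0)>-\infty$, then some entire function $P$ satisfies $P(s_0)=1$ and

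$$\int_{\mathbb C}\frac{|P(s)|^2e^{-\phi(s)}}{(1+|s-s_0|^2)^2}\,dA(s)\le Ce^{-\phi(s_0)}. \tag{5}$$

**Slit-disc estimate.** Let $w$ be subharmonic on the disc $|z-s|<a$. Suppose $w\le B$ on the disc, with $B\ge0$, and $w\le0$ on one radius. Then

$$w(z)\le 2B\sqrt{|z-s|/a}. \tag{6}$$

Indeed, a square root maps the slit unit disc to a half-disc. This shows that the circle has harmonic measure at most $\frac4\pi\arctan\sqrt{|z|}$ at $z$, and the two-constants theorem [14] gives (6).

We need two consequences. First, if $v$ is $(\alpha,\ell)$-admissible, applying (6) to $v(z)-\operatorname{Re}z+\ell/2$ with $B=5/2$ gives

$$v(z)\le\operatorname{Re}z-\ell/2+5\sqrt{|z-s|}\qquad(s\ge\alpha,\ |z-s|<1). \tag{7}$$

Second, let $g$ be holomorphic on $|z-s|<a$, with $|g|\le A$ on one radius and $|g|\le An^B$ on the disc. Apply (6) to $\log(|g|/A)$, and then Cauchy's estimate at radius $\tau^{-2}$. For large $n$,

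$$|g'(s)|\le C(a,B)\,\tau^2A. \tag{8}$$

**Radial functions.** Put $s=\|x\|^2/(2\tau)$, so that $k_0(x)=n^{-s}$ and $\mathcal X=\{s\ge\alpha\}$. Let $\omega$ be one coordinate of a uniform unit vector in $\mathbb R^d$. Averaging over the orthogonal group shows that the radial subspace of $\mathcal H$ has kernel

$$n^{-s-s'}\,\mathbb E e^{2\tau\sqrt{ss'}\,\omega}=n^{-s-s'}\sum_{j\ge0}\frac{(ss')^j}{c_j},\qquad c_j=\frac{j!\,(d/2)_j}{\tau^{2j}},$$

where $(\cdot)_j$ is the rising factorial. Its elements are therefore $n^{-s}F(s)$, with $F=\sum_jF_js^j$ having real coefficients and squared norm $\|F\|^2=\sum_jc_jF_j^2$.

Define $q_n$ by

$$n^{2q_n(r)}=\sum_j r^{2j}/c_j=\mathbb Ee^{2\tau r\omega}.$$

Both $q_n$ and $q$ are convex, nondecreasing, $1$-Lipschitz, and zero at the origin. Also, $q(r)\ge r/2-\delta$ and $q(r)/r\to1$.

For $d\ge2$, the density of $\omega$ is $(1-\omega^2)^{(d-3)/2}$ times a factor of order $\sqrt d$. Laplace's method gives $q_n\to q$ pointwise, and hence locally uniformly. The case $d=1$ is immediate. Since $q_n(r)/r$ and $q(r)/r$ are nondecreasing and at most $1$, it follows that

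$$|q_n(r)-q(r)|\le o(1)(1+r)\quad\text{uniformly for }r\ge0. \tag{9}$$

Norm and growth control each other. For entire $F$ and $0<\theta<1$,

$$|F(s)|\le\|F\|\,n^{q_n(|s|)},\qquad \|F\|\le\frac1{1-\theta}\sup_{s\in\mathbb C}|F(s)|\,n^{-q_n(\theta|s|)}. \tag{10}$$

The first inequality is Cauchy–Schwarz. For the second, call the supremum $A$, fix $m$, and set $r^2=c_{m+1}/c_m$. The ratios $c_{j+1}/c_j$ increase, so $r^{2j}/c_j$ is maximal at $j=m$. Cauchy's estimate on $|s|=r/\sqrt\theta$ gives

$$F_m^2r^{2m}\theta^{-m}\le A^2\sum_j\theta^j\frac{r^{2j}}{c_j}\le\frac{A^2r^{2m}}{(1-\theta)c_m}.$$

Thus $c_mF_m^2\le A^2\theta^m/(1-\theta)$, and summing over $m$ proves (10).

### B.2 Proof of Lemma 1

Write $\mathbf k=\mathbf k(0)$ and $w=K^\dagger\varphi(K)\mathbf k$, so that $\hat f(0)=w^\top y$. Let $T=\sum_ik_{x_i}\otimes k_{x_i}$ and $g=\sum_iw_ik_{x_i}$. The singular value decomposition of $a\mapsto\sum_ia_ik_{x_i}$ gives

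$$g=\varphi(T)k_0,\qquad \|w\|_2^2=\langle k_0,\varphi(T)^2T^\dagger k_0\rangle,\qquad V_X=\langle k_0,T(T+\lambda)^{-1}k_0\rangle.$$

We also have the usual quadratic identities

$$V_X=\min_f\Big\{\|f\|_{\mathcal H}^2+\frac1\lambda\sum_i(k_0-f)(x_i)^2\Big\}=\max_a\big\{2a^\top\mathbf k-a^\top(K+\lambda I)a\big\}. \tag{11}$$

**Part 1.** The minimum in (11) gives $V_X\le V(n)$. By (2),

$$\lambda\varphi(\sigma)^2/\sigma\le\varphi(\sigma)\le2\sigma/(\sigma+\lambda).$$

Hence $\|w\|_1^2\le N\|w\|_2^2\le2nV_X$.

**Part 2.** Choose $y_i=\mathbf 1\{w_i>0\}$, so that $\hat f(0)=W:=\sum_i(w_i)_+$. Put $S=\langle k_0,g\rangle$. By (2), $S\ge V_X$ and $S\ge\|g\|_{\mathcal H}^2$. If $f\le k_0$ on $\mathcal X$, then

$$2S=2\langle g,f\rangle+2\sum_iw_i(k_0-f)(x_i)\le\|g\|_{\mathcal H}^2+\|f\|_{\mathcal H}^2+\frac{W^2}b+b\sup_{\mathcal X}(k_0-f)^2.$$

Taking the infimum over $f$ gives $V_X\le S\le W^2/b+V^+(b)$.

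**Part 3.** Let $b=N/(1+\lambda)$. For a probability measure $\nu=\sum_j\nu_j\delta_{z_j}$ with finite support in $\mathcal X$, set

$$L(f,\nu)=\|f\|_{\mathcal H}^2+b\int(k_0-f)^2d\nu.$$

Since $L(k_0,\nu)=1$, all minimizations may be restricted to the weakly compact unit ball of $\mathcal H$. The minimax theorem gives $V(b)=\sup_\nu\min_fL(f,\nu)$. As in (11),

$$\min_fL(f,\nu)=\max_a\Big\{2\sum_ja_jk_0(z_j)-\Big\|\sum_ja_jk_{z_j}\Big\|_{\mathcal H}^2-\sum_j\frac{a_j^2}{b\nu_j}\Big\}.$$

Fix a maximizer $a$ and draw $x_1,\dots,x_N$ independently from $\nu$. Set $\tilde a_i=a_j/(N\nu_j)$ when $x_i=z_j$, and put $D=\sum_ja_j^2/(N\nu_j)$.

The random function $\sum_i\tilde a_ik_{x_i}$ has mean $\sum_ja_jk_{z_j}$ and variance at most $D$ in $\mathcal H$. Also, $\mathbb E\|\tilde a\|_2^2=D$. Substituting $\tilde a$ into the maximum in (11) yields $\mathbb EV_X\ge\min_fL(f,\nu)$. Therefore

$$\sup_XV_X\ge V(b)\ge\frac bnV(n)=\frac\lambda{1+\lambda}V(n).\qquad\square$$

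### B.3 The Exponent of the Approximation Problem

Define

$$h(\alpha,\ell)=\max\{0,\ \alpha-\ell/2,\ M(\alpha,\ell)\}.$$

**Proposition 1.** *Suppose $n\to\infty$ and $d/\log n\to\delta<\infty$. For fixed $\alpha>0$ and $0<\ell\le1$, both $V(n^\ell)$ and $V^+(n^\ell)$ equal $n^{-2h(\alpha,\ell)+o(1)}$.*

*Proof.* Averaging over the orthogonal group does not increase the objective. Thus

$$V(n^\ell)=\inf_F\Big\{\|F\|^2+\sup_{s\ge\alpha}n^{\ell-2s}(1-F(s))^2\Big\},$$

and $V^+$ adds the constraint $F\le1$ on $[\alpha,\infty)$. We bound $V$ from below and $V^+$ from above. Throughout, $\eta>0$ is small and fixed, and $n$ is large in terms of $\eta$. Constants $C,c>0$ do not depend on $n$ or $\eta$.

**Lower bound.** Suppose that $a>\max\{0,\alpha-\ell/2\}$ and that $V(n^\ell)<n^{-2a}$ along a subsequence. It suffices to prove $M(\alpha,\ell)\ge a$. Along that subsequence, choose $F$ with

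$$\|F\|\le n^{-a},\qquad |1-F(s)|\le n^{s-\ell/2-a}\quad(s\ge\alpha).$$

Then $F(0)\to0$ and $F(\alpha)\to1$. Hence $|F'(s_0)|\ge1/(2\alpha)$ at some $s_0\in[0,\alpha]$.

By (10) and Cauchy's estimate at radius $1/\tau$,

$$|F'(s)|\le e\tau\,n^{q_n(|s|)-a}\qquad(s\in\mathbb C).$$

For $s\ge\alpha$, consider $g(z)=(1-F(z))n^{-z}$. Its modulus is at most $n^{-\ell/2-a}$ on $[s,s+1]$ and at most $2n^2$ on $|z-s|<1$. Since $F'=-n^z(g'+\tau g)$, estimate (8) gives

$$|F'(s)|\le C\tau^2n^{s-\ell/2-a}\qquad(s\ge\alpha).$$

The subharmonic function

$$v=a+\tau^{-1}\log\frac{|F'|}{C\tau^2}$$

therefore satisfies $v(s)\le q_n(|s|)$ everywhere and $v(s)\le s-\ell/2$ on $[\alpha,\infty)$. It also has $v(s_0)\ge a-o(1)$.

By (9) and $q(r)\ge r/2-\delta$, the function $(1-2\eta)v-C\eta$ is admissible for large $n$. Letting $n\to\infty$ and then $\eta\to0$ proves $M(\alpha,\ell)\ge a$.

**Upper bound.** The choices $F=1$ and $F=0$ give $V^+(n^\ell)\le\min\{1,n^{\ell-2\alpha}\}$. Abbreviate $M=M(\alpha,\ell)\le\alpha$. It remains to prove $V^+(n^\ell)\le n^{-2M+o(1)}$ when $M>0$.

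Choose an admissible $v$ and a point $s_0\in[0,\alpha]$ with $v(s_0)\ge M-\eta$. Apply (5) with $\phi=(1-2\eta)\tau v$, and set

$$G(s)=P(s)\overline{P(\bar s)}.$$

Then $G$ is entire, nonnegative on $\mathbb R$, and satisfies $G(s_0)=1$.

Let $\psi(s)$ denote either $q(|s|)$, for $s\in\mathbb C$, or $s-\ell/2$, for $s\ge\alpha$. On the discs of radius $\tau^{-2}$ about $s$ and $\bar s$, we have $v\le\psi(s)+6/\tau$. In the second case this follows from (7). The mean value inequality for $|P|^2$ gives

$$|G(s)|\le C\tau^4(1+|s|)^4\,n^{(1-2\eta)(\psi(s)-v(s_0))}.$$

Both choices satisfy $\psi(s)\ge|s|/2-C$. Absorbing the polynomial factors, we obtain

$$|G(s)|\le n^{\psi(s)-\eta|s|/2-M+C\eta}. \tag{12}$$

Let $A=\max_{[0,\alpha]}G\ge1$. A disc of radius $\alpha/2$ centered in $[0,\alpha]$ has a radius contained in that interval, and $|G|\le An^C$ on the disc. By (8), $|G'|\le C\tau^2A$ on $[0,\alpha]$. Hence $G\ge1/2$ on a subinterval of length $c\tau^{-2}$, and

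$$Z:=\int_0^\alpha(\alpha-t)G(t)\,dt\ge c\tau^{-4}.$$

Define

$$F(s)=\frac1Z\int_0^s(\alpha-t)G(t)\,dt.$$

This function has real coefficients, with $F(\alpha)=1$ and $F\le1$ on $[\alpha,\infty)$. Integrating (12) along that ray gives

$$0\le1-F(s)\le n^{s-\ell/2-M+C\eta}\qquad(s\ge\alpha).$$

For complex $s$, we use the maximum modulus principle and (12), followed by (9) and the Lipschitz bound on $q_n$:

$$|F(s)|\le n^{q(|s|)-\eta|s|/3-M+C\eta}\le n^{q_n((1-\eta/4)|s|)-M+C'\eta}.$$

By (10), $\|F\|\le(4/\eta)\,n^{-M+C'\eta}$. Thus $V^+(n^\ell)\le n^{-2M+C\eta}$ for large $n$, and $\eta$ was arbitrary. $\square$

### B.4 Proof of Theorem 1

**Continuity.** The function $h(\alpha,1)$ is nondecreasing in $\alpha$. Let $\alpha'=\alpha+\varepsilon$ with $0<\varepsilon<1/144$, and put $\ell=1-12\sqrt\varepsilon$.

By (7), an $(\alpha',1)$-admissible function is at most $\alpha-\ell/2$ on $[\alpha,\alpha']$, so it is $(\alpha,\ell)$-admissible. Subtracting $6\sqrt\varepsilon$ from an $(\alpha,\ell)$-admissible function makes it $(\alpha,1)$-admissible. Since also $\alpha'-1/2\le\alpha-\ell/2$,

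$$h(\alpha',1)\le h(\alpha,\ell)\le h(\alpha,1)+6\sqrt\varepsilon. \tag{13}$$

In particular, $h(\cdot,1)$ is continuous.

**Strict monotonicity.** Suppose $h(\alpha,1)>0$ and $\kappa>1$. We claim that $h(\kappa\alpha,1)>h(\alpha,1)$. This is clear if $h(\alpha,1)=\alpha-1/2$, so assume $h(\alpha,1)=M(\alpha,1)$.

For an $(\alpha,1)$-admissible $v$, put

$$\tilde v(s)=(1-t)v(s/\kappa)+t\,q(|s|).$$

This function is subharmonic and at most $q(|s|)$. For $s\ge\kappa\alpha$,

$$\tilde v(s)\le s-(1-t)\big(\tfrac12+(\kappa-1)\alpha\big).$$

It is therefore $(\kappa\alpha,1)$-admissible for some $t>0$ independent of $v$. For $s\in[0,\alpha]$, convexity gives $q(\kappa s)\ge\kappa q(s)\ge\kappa v(s)$. Hence

$$M(\kappa\alpha,1)\ge\big(1+t(\kappa-1)\big)M(\alpha,1),$$

which proves the claim. Combining it with (13), we get

$$h(\alpha,1)>0\quad\Longrightarrow\quad h(\alpha,\ell)>h(\alpha,1)\ \text{ for all }0<\ell<1. \tag{14}$$

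Now $E_\delta=1/2-h(\cdot,1)$ and $\alpha-1/2\le h(\alpha,1)\le\alpha$. This gives the stated properties of $E_\delta$ and its zero.

**The exponent.** Write $h=h(\alpha,1)$. Parts 1 and 3 of Lemma 1, together with Proposition 1, give

$$\sup_XV_X=n^{-2h+o(1)},\qquad \Omega(\alpha)\le n^{1/2-h+o(1)}.$$

Suppose $h>0$ and fix $\ell<1$. By (14) and Proposition 1, $V^+(n^\ell)=o(\sup_XV_X)$. Part 2 of Lemma 1 with $b=n^\ell$ gives

$$\Omega^+(\alpha)\ge n^{\ell/2-h+o(1)}.$$

Letting $\ell\uparrow1$ proves the matching lower bound.

If $h=0$, continuity provides $\alpha'>\alpha$ for which $h(\alpha',1)$ is positive and arbitrarily small. The lower bound then follows from $\Omega^+(\alpha)\ge\Omega^+(\alpha')$. $\square$

### B.5 Proof of Theorem 2

Here $q(|s|)=|s|$. Put $r=\sqrt\alpha$, and first assume $r>1/\pi$. Write $z=x+iy$. If $v$ is $(\alpha,1)$-admissible, then $Y(z)=v(z^2)-\operatorname{Re}z^2$ is even and subharmonic, with

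$$Y(z)\le2y^2\quad(z\in\mathbb C),\qquad Y(x)\le-\tfrac12\quad(x\in\mathbb R,\ |x|\ge r). \tag{15}$$

Conversely, a continuous even subharmonic $Y$ satisfying (15) defines the admissible function $v(s)=Y(\sqrt s)+\operatorname{Re}s$, since the singularity at $0$ is removable. We construct the largest such function.

**A conformal map.** For $\operatorname{Re}\zeta>0$, let

$$z(\zeta)=r-\frac{1-\zeta\operatorname{arccot}\zeta}\pi=r-\frac1\pi\int_0^1\frac{t^2\,dt}{t^2+\zeta^2}.$$

On the positive real axis,

$$z'(\zeta)=\frac1\pi\Big(\operatorname{arccot}\zeta-\frac\zeta{1+\zeta^2}\Big)\in(0,\tfrac12),$$

and $z$ increases from $r-1/\pi$ to $r$. On the imaginary axis, its boundary values are

$$z(it)=\begin{cases}r-\frac1\pi+\frac t\pi\operatorname{artanh}t+\frac{it}2,&0\le t<1,\\[2pt] r+\frac1\pi\big(t\operatorname{artanh}(1/t)-1\big),&t>1.\end{cases}$$

The second expression decreases from $\infty$ to $r$. Thus $z$ maps the boundary of the first quadrant injectively onto a Jordan curve on the Riemann sphere.

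The integral formula gives $\operatorname{Im}z>0$ inside the quadrant. The argument principle, applied to $1/(z+i)$, shows that $z$ maps the quadrant conformally onto the side of the curve not containing $-i$. By reflection, it maps the right half-plane conformally onto

$$D=\Big\{x+iy:\ |y|<\tfrac12,\ \ x>r-\tfrac1\pi+\tfrac{2y}\pi\operatorname{artanh}(2y)\Big\}\setminus[r,\infty).$$

The closure of $D$ lies in $\{x>0\}$.

**The extremal function.** Define a harmonic function on $D$ by

$$U(z(\zeta))=-\frac12-\frac1\pi\operatorname{Re}\big[(\zeta^2-1)\operatorname{arccot}\zeta-\zeta\big].$$

It is bounded. Indeed, the bracket tends to zero at infinity, $\operatorname{Re}\operatorname{arccot}\zeta$ is bounded, and $(\zeta^2+1)\operatorname{arccot}\zeta\to0$ at $\pm i$. Differentiation gives

$$U_x-iU_y=-2\zeta. \tag{16}$$

At $\zeta=it$, the real part of $\operatorname{arccot}\zeta$ is $\pi/2$ for $|t|<1$ and $0$ for $|t|>1$. Hence $U=-1/2$ on the slit $[r,\infty)$. On the curved boundary, $U=t^2/2=2y^2$ and $\nabla U=(0,4y)$.

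Extend $U$ evenly to $-\overline D$, and set $U=2y^2$ elsewhere. The extension is continuous and has three further properties.

- *It is subharmonic.* Across the curved boundary it is $C^1$, so its Laplacian has no singular part there. The minimum principle gives $U\ge-1/2$ in $D$, so the sub-mean inequality also holds on the slit.
- *It satisfies (15).* By (16), $U_x<0$ in $D$. Moving left from any point of $D$ reaches the curved boundary, where $U=2y^2$.
- *It is maximal.* Any subharmonic $Y$ satisfying (15) is at most $U$ outside $D\cup(-D)$, and $Y-U$ is bounded above on $\pm D$. The maximum principle with one exceptional boundary point, at infinity, gives $Y\le U$ there too [14].

It follows that $M(\alpha,1)=\max_{0\le x\le r}\{x^2+U(x)\}$. The endpoint values are $0$ and $\alpha-1/2$, so $h(\alpha,1)=M(\alpha,1)$.

**Evaluation.** On $[0,r-1/\pi]$ the objective is $x^2$. At $x=z(p)$ with $p>0$, its derivative in $x$ is $2(z(p)-p)$, by (16). This expression decreases strictly in $p$, from a positive value to $-\infty$. The maximum is therefore at the unique solution of $z(p)=p$, where

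$$E_0(\alpha)=\tfrac12-p^2-U(p)=(1-p^2)\Big(1-\frac{\operatorname{arccot}p}\pi\Big)-\frac p\pi. \tag{17}$$

Let $\Psi(p)$ be the expression minimized in (4). Then $\Psi'(p)=2(p-z(p))$, so $\Psi$ is strictly convex and has the same critical point. The right side of (17) equals $\Psi(p)-p\Psi'(p)$. This proves (4) for $r>1/\pi$, and in that range $E_0(\alpha)<\Psi(0)=1/2$.

For $r\le1/\pi$, we have $\Psi'(0)\ge0$, so the minimum in (4) is $1/2$. Continuity and monotonicity of $E_0$ give the same value.

**The threshold.** By (4), $E_0(\alpha)<0$ exactly when

$$2\sqrt\alpha>\frac1\pi+\min_{p>0}\frac{1+p^2}p\Big(1-\frac{\operatorname{arccot}p}\pi\Big).$$

Substitute $t=2\pi-2\operatorname{arccot}p\in(\pi,2\pi)$. The expression being minimized becomes $t/(\pi|\sin t|)$. Its minimum occurs where $\tan t=t$ and equals $\sqrt{1+t_0^2}/\pi$. $\square$

### B.6 Proof of Theorem 3

If $q(\alpha)\le\alpha-1/2$, then $M(\alpha,1)\le q(\alpha)\le\alpha-1/2$. Hence $E_\delta(\alpha)=1-\alpha$.

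Suppose instead that $\Delta=q(\alpha)-\alpha+1/2>0$. Let $p=\alpha q'(\alpha)\in(0,\alpha]$, using the right derivative, and put

$$v_0(s)=\alpha-\tfrac12+p\log(|s|/\alpha).$$

Convexity of $q$ and the inequality $\log u\le u-1$ give $v_0(s)\le q(|s|)-\Delta$ on $\mathbb C$. They also give $v_0(s)\le s-1/2$ on $[\alpha,\infty)$. Since $q$ grows linearly, there is $c>0$ such that

$$q(|s|)-v_0(s)\ge c\sqrt{\alpha+|s|}\qquad(s\in\mathbb C).$$

The function $\operatorname{Re}\sqrt{\alpha-s}$, with the principal branch, is continuous and nonnegative. It is harmonic off $[\alpha,\infty)$ and zero on that ray, so it is subharmonic. Therefore

$$v(s)=v_0(s)+c\operatorname{Re}\sqrt{\alpha-s}$$

is $(\alpha,1)$-admissible. For small $\varepsilon>0$,

$$v(\alpha-\varepsilon)=\alpha-\tfrac12+c\sqrt\varepsilon-O(\varepsilon)>\alpha-\tfrac12.$$

Thus $E_\delta(\alpha)<1-\alpha$.

Taking $\alpha=1$ shows that $\alpha_*(\delta)=1$ exactly when $q_\delta(1)\le1/2$. By the definition of $q_\delta$, this is equivalent to $\delta\ge\delta_*$.

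Finally, let $d/\log n\to\infty$. Lemma 1 and $V(n)\le\min\{1,n^{1-2\alpha}\}$ give the upper bound. For the lower bound, restrict the design to a subspace of dimension $\lceil\delta\log n\rceil$ and apply Theorem 1. Since $M_\delta(\alpha,1)\le q_\delta(\alpha)\le\alpha^2/\delta$, letting $\delta\to\infty$ completes the proof. $\square$

### B.7 Proof of Corollary 1

The vector $(Q_t(x_i'))_i$ evolves by an affine map whose Lipschitz constant in $\ell_\infty$ is at most $\gamma\Omega(\alpha)$. If $\alpha>\alpha_*(\delta)$, this constant tends to zero by Theorem 1. For large $n$ the labels therefore converge, and so does $Q_t$.

If $\alpha<\alpha_*(\delta)$, Theorem 1 gives, for large $n$, a design, a query $x$ with $m_k(x)\le n^{-\alpha}$, and labels $y\in\{0,1\}^N$ such that $W=\hat f(x)>1/\gamma$. Set $r_i=e_i=y_i$ and $x_i'=x$. These are transitions of a one-state decision process with termination, in which the evaluated policy chooses action $x$. By linearity,

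$$Q_{t+1}(x)=W\big(1+\gamma Q_t(x)\big),$$

so $Q_t(x)\to+\infty$. $\square$
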